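\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\mM}{\mathcal M}
\newcommand{\mK}{\mathcal K}
\newcommand{\mH}{\mathcal H}
\newcommand{\mC}{\mathcal C}
\newcommand{\mD}{\mathcal D}
\newcommand{\mA}{\mathcal A}
\newcommand{\mB}{\mathcal B}
\newcommand{\mL}{\mathcal L}
\newcommand{\mN}{\mathcal N}
\newcommand{\mP}{\mathcal P}
\newcommand{\mT}{\mathcal T}
\newcommand{\bq}{\mathbf q}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\cs}{cs}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
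\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\pat}{pat}

\title{Learned Interaction Kernels Predict Generic Agent Systems\\ on Riemannian Manifolds for All Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Interaction kernels learned from short observations of an agent system are used to forecast its long-time behavior, yet the general bounds on the trajectory error grow at least exponentially with the time horizon. We prove that for generic kernels the horizon can be infinite. On spheres, Euclidean spaces and hyperbolic spaces, for almost every kernel and every number of agents, all equilibria whose agents are within interaction range of one another are nondegenerate modulo isometries. Along almost every trajectory whose diameter stays bounded below the range, the prediction error over $[0,\infty)$ is then linear in the kernel error. For kernels of full range on the sphere no diameter condition is needed. With $M$ noiseless training trajectories, a kernel of smoothness $s>1$ and a manifold of dimension $d\ge2$, least squares predicts for all time at the rate $M^{-s/d}$, and this rate is minimax optimal. On every compact or homogeneous manifold, we show that for a generic kernel of finite range the emergent pattern is predicted consistently, uniformly in time.
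\end{abstract}

\noindent{\small\textbf{\textit{Keywords:}} Interacting Agent Systems $|$ Emergent Behavior $|$ Long-Time Prediction $|$ Equivariant Morse Functions $|$ Nonparametric Inference}

\section{Introduction}

Systems of interacting agents are studied largely for what they eventually do: opinions gather into clusters, oscillators synchronize, particles settle into rings or lattices. Observations usually cover only the beginning of this process. The question is whether an interaction law inferred from such observations forecasts the outcome correctly.

Let $\mM$ be a $d$-dimensional Riemannian manifold. We consider $N$ agents $X=(x_1,\dots,x_N)\in\mM^N$ that move according to
\begin{equation}\label{eq:model}
\dot x_i=\frac1N\sum_{j\ne i}f(r_{ij})\,v_{ij},\qquad i=1,\dots,N .
\end{equation}
Here $r_{ij}$ is the distance between $x_i$ and $x_j$, and $v_{ij}$ is the unit vector at $x_i$ pointing along the shortest geodesic to $x_j$. Maggioni, Miller, Qiu and Zhong \cite{MMQZ} write $f(r)=\phi(r)r$ and estimate $\phi$ by least squares from $M$ trajectories. We work with $f$ and call it the \emph{interaction kernel}.

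The bound in \cite{MMQZ} on the squared trajectory error over $[0,T]$ contains a factor $\exp(CT^2)$. Even the better factor $e^{CT}$ certifies a prediction only up to times of order $\log M$. In the experiments of \cite{ZMM}, however, learned systems reproduce the emergent behavior of the true ones far beyond the training interval, and the authors of \cite{MMQZ} suspect that the same happens on manifolds.

This cannot hold for every kernel, even with two agents (Section \ref{sec:examples}). We prove that it holds for generic kernels, with no convexity assumption. The results are simplest to state on the sphere, with uniformly distributed initial conditions. Let $X_t$ and $\hat X_t$ be driven by $f$ and by a $C^1$-close kernel $\hat f$, from the same initial state. For almost every $f$ and every $N$,
\[
\sup_{t\ge0}\dist(X_t,\hat X_t)\le K(X_0)\,\|f-\hat f\|_\infty,
\qquad \mathbb P(K>\lambda)\le C\lambda^{-\alpha},
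\]
for some $\alpha>0$. If $d\ge2$, $f$ has smoothness $s>1$, and $\hat f$ is the least squares estimator over a H\"older ball, then
\[
\sup_{t\ge0}\dist(X_t,\hat X_t)=O_{\mathbb P}\big(M^{-s/d}\big),
\]
and no method achieves a better minimax rate. The exponent does not depend on $N$. Both statements extend to Euclidean and hyperbolic spaces, for trajectories whose agents stay within range of one another. On a general compact or homogeneous manifold we prove a qualitative result that needs no such condition: for a generic kernel of range $R$,
\[
\sup_{t\ge0}\max_{i,j}\big|\min(r_{ij}(t),R)-\min(\hat r_{ij}(t),R)\big|\longrightarrow0
\quad\text{in probability as }\hat f\to f\text{ in }C^1 .
\]

The quantitative results rest on a structure theorem: \emph{in constant curvature, the energy of $N$ identical, mutually interacting agents is a Morse function modulo isometries for almost every pair potential.} The usual transversality argument does not give this, for two reasons. All pairs share one kernel, so pairs at equal distances cannot be perturbed separately. Moreover, if an equilibrium lies in a lower-dimensional subspace, its Hessian in the normal directions is fixed by the equilibrium forces and cannot be adjusted through $f'$. We overcome both obstacles by constructing, for every configuration, a canonical equilibrium stress that is positive definite in these directions. A dimension count then shows that this stress respects all coincidences of distances at every equilibrium that survives perturbation.

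\subsection{Connections and Related Work}

The variational approach to learning interaction kernels was developed in \cite{BFHM,LZTM,LMT} and carried to manifolds in \cite{MMQZ}. Later theory has mostly addressed the recovery of the kernel: coercivity \cite{LL,TTZ}, minimax rates with noisy data \cite{WSL}, and identification from steady states \cite{HMZ}. The closest work on our question is the numerical study \cite{ZMM}, which proposes structural robustness as an explanation for the successful prediction of emergent behavior. We are not aware of an earlier guarantee on $[0,\infty)$ for general nonconvex deterministic systems of the form \eqref{eq:model}.

Morse theory for energies of pairwise distances is used in formation control \cite{HA}. Chen \cite{Chen} proves the generic Morse property for triangulated Laman graphs, with a separate law on each edge, and describes the question for a general system as open. Theorem \ref{thm:morse} treats the complete graph in every dimension, with a single law for all pairs.

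Several tools are borrowed. Stress matrices come from rigidity theory \cite{Con}, and ``almost every kernel'' refers to prevalence \cite{HSY}. It is classical that gradient dynamics avoids strict saddles (see \cite{LSJR}), that volume escapes from hyperbolic sets other than attractors \cite{BR}, and that perturbation errors stop growing near a stable equilibrium \cite{SH}. We prove the versions needed here, for $C^1$ vector fields with continuous symmetries.

\section{Model Equations}

Table \ref{tab:not} collects the main notation. The letters $c,C$ denote positive constants that may change from line to line.

\begin{table}[h]
\centering\small
\begin{tabular}{c|l}
\hline
Variable & Definition\\ \hline\hline
$G$ & isometry group of $\mM$, acting diagonally on $\mM^N$\\
$\mT_X$ & tangent space at $X$ to the orbit $G\cdot X$\\
$\dist$ & distance of the product metric on $\mM^N$\\
$e$, $\nu$ & an unordered pair of agents; the number $N(N-1)/2$ of pairs\\
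$\diam X$ & $\max_e r_e$\\
$\sn(r)$, $\cs(r)$, $q(r)$ & $\sin r$, $r$ or $\sinh r$ for $\kappa=1,0,-1$; $\ \sn'(r)$; $\ \int_0^r\sn$\\ \hline
\end{tabular}
\caption{Notation.}\label{tab:not}
\end{table}

\subsection{Main model}

The manifold $\mM$ is smooth, connected, without boundary, and either compact or homogeneous. The \emph{model spaces} are $\mathbb S^d$, $\R^d$ and $\mathbb H^d$, with curvature $\kappa=1,0,-1$. We take $N\ge2$ and fix a range $R<\infty$ of one of two kinds.
\begin{itemize}
\item \emph{Finite range:} $R$ is smaller than the injectivity radius. We set $\mD=\{\diam X<R\}$ and $\mC=\{\diam X\le D\}$, where $D\in(0,R)$ is arbitrary.
\item \emph{Full range:} $\mM=\mathbb S^d$ and $R=\pi$. We set $\mD=\mC=\mM^N$.
\end{itemize}
Kernels belong to the Banach space
\[
\mK=\{f\in C^1([0,R]):\ f(0)=f(R)=0\}
\]
and are extended by zero beyond $R$. We write $\mK_0=\{f\in\mK:f'(R)=0\}$. System \eqref{eq:model} is the gradient flow $\dot X=-\nabla E_f(X)$ of the bounded energy
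\[
E_f(X)=\frac1N\sum_eV(r_e),\qquad V(r)=\int_0^rf .
\]
We have $|\nabla E_f|\le C\|f\|_\infty$. The Hessian of $r_e$ is $O(1/r_e)$ near a collision and $O(1/(\pi-r_e))$ near an antipodal pair, and $f$ vanishes at these places. Hence $\nabla E_f$ is Lipschitz with constant $C\|f\|_{C^1}$. The flow is therefore global and its time-$t$ map is bi-Lipschitz with constant $e^{Ct}$. For trajectories of $f$ and $\hat f$ with the same initial state, Gr\"onwall's inequality gives
\begin{equation}\label{eq:gron}
\dist(X_t,\hat X_t)\le Ce^{\Lambda t}\|f-\hat f\|_\infty ,
\end{equation}
with $C,\Lambda$ uniform on bounded subsets of $\mK$.

\subsection{Equilibria}

Since $E_f$ is $G$-invariant, its Hessian at an equilibrium $X$ annihilates $\mT_X$.

\begin{definition}
An equilibrium $X\in\mD$ is \emph{nondegenerate} if $\ker\Hess E_f(X)=\mT_X$. A kernel is nondegenerate for $N$ agents if all its equilibria in $\mD$ are nondegenerate.
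\end{definition}

We denote by $\mA_f$ the closed set of initial states whose trajectory under $f$ stays in $\mC$ for all $t\ge0$. In the full range case $\mA_f=\mM^N$. In the finite range case $\mA_f$ contains, for example, every $X_0\in\mC$ whose energy is below $\inf\{E_f(X):\diam X=D\}$.

\section{Learning Framework}

\subsection{Geometric Loss Functional}

As in \cite{MMQZ}, the data are the positions and velocities of $M$ trajectories at times $0=t_1<\dots<t_L\le T$. Their initial states are drawn independently from a probability measure $\mu$ on $\mM^N$. For $s>1$ and $S>0$ let
\[
\mH=\{g\in\mK:\|g\|_{C^s}\le S\},
\]
where $C^s$ is the H\"older space, understood as $C^{s-1,1}$ for integer $s$. The estimator $\hat f_M$ is any measurable minimizer over this compact convex set of
\[
\mathcal E_{L,M}(g)=\frac1{ML}\sum_{m=1}^M\sum_{l=1}^L\big|\dot X^m_{t_l}+\nabla E_g(X^m_{t_l})\big|^2 .
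\]

\subsection{Performance Measures}

A prediction starts from a new initial state $X_0\sim\mu$, independent of the data. Its \emph{trajectory error} is
\[
d_\infty(X,\hat X)=\sup_{t\ge0}\dist(X_t,\hat X_t).
\]
Up to a factor $\sqrt N$, this is the error of \cite{MMQZ} with $T=\infty$. The two trajectories are not aligned by any isometry or change of time.

The \emph{pattern} of a configuration is $\pat(X)=(\min(r_e,R))_e\in\R^\nu$. It records which agents are within range of each other and at what distances, and so it describes the clusters and their internal arrangement.

\section{Learning Theory}

This section states the results. The proofs are in the Appendix.

\subsection{Predictability: generic nondegeneracy}

Let $\mP$ be the space of polynomials $P$ of degree at most $N(N-1)$ with $\sn(R)P(q(R))=0$. In the full range case this last condition is empty.

\begin{theorem}\label{thm:morse}
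Let $\mM$ be a model space, $d\ge1$ and $N\ge2$. For every $f\in\mK$ and Lebesgue almost every $P\in\mP$, the kernel
\[
f_P(r)=f(r)+\sn(r)\,P(q(r))
\]
is nondegenerate. The kernels that are nondegenerate for all $N$ simultaneously form a prevalent, dense $G_\delta$ subset of $\mK$. A nondegenerate kernel has only finitely many equilibria in $\mC$, up to isometry.
\end{theorem}

The theorem includes equilibria that are symmetric, that lie in a lower-dimensional subspace, or that contain coincident or antipodal agents.

\subsection{Trajectory Estimation Error}

Given $f_0\in\mK$, write $\mN_\eta=\{f\in\mK:\|f-f_0\|_{C^1}\le\eta\}$.

\begin{theorem}\label{thm:traj}
Let $\mM$ be a model space, let $f_0$ be nondegenerate, and let $\mu$ have a bounded, compactly supported density. There are $\eta,\alpha,C>0$ such that for each $f\in\mN_\eta$ there is a measurable function $K_f:\mA_f\to[1,\infty]$ with the following properties.
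\begin{enumerate}
\item[(i)] $\mu\{X_0\in\mA_f:K_f(X_0)>\lambda\}\le C\lambda^{-\alpha}$ for all $\lambda\ge1$.
\item[(ii)] If $K_f(X_0)<\infty$, $\hat f\in\mN_\eta$ and $K_f(X_0)\|f-\hat f\|_\infty\le1$, then
\[
d_\infty(X,\hat X)\le K_f(X_0)\,\|f-\hat f\|_\infty ,
\]
and both trajectories converge to local minima of their energies.
\end{enumerate}
\end{theorem}

On the sphere $d_\infty$ is bounded, so the last condition in (ii) can be dropped after multiplying $K_f$ by a constant. In the full range case this gives $\mathbb E\,d_\infty(X,\hat X)^2\le C\|f-\hat f\|_\infty^{\beta}$ with $\beta=\min(\alpha/2,2)$.

The linear bound also covers systems that break up. In the finite range case, say that a trajectory \emph{separates} if, for some $D<R<D'$ and all large times, the agents form fixed groups of diameter at most $D$ at mutual distances at least $D'$.

\begin{corollary}\label{cor:groups}
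Let $\mM$ be a model space and let $f$ be nondegenerate for $2,\dots,N$ agents. For almost every $X_0$ whose trajectory separates, there are $\eta>0$ and $K<\infty$ such that $d_\infty(X,\hat X)\le K\|f-\hat f\|_\infty$ for all $\hat f\in\mK$ with $\|f-\hat f\|_{C^1}\le\eta$.
\end{corollary}

\subsection{Convergence Rate}

\begin{theorem}\label{thm:rate}
In the setting of Theorem \ref{thm:traj}, let $d\ge2$ and $s>1$. Suppose that the density of $\mu$ is bounded below on $B^N$ for some ball $B\subset\mM$ of radius $2R$.
\begin{enumerate}
\item[(i)] Let $\hat X$ be driven by $\hat f_M$. There is $C$ such that for all $M$ and $1\le\lambda\le M^{s/d}$,
\[
\sup_{f\in\mH\cap\mN_{\eta/2}}\mathbb P_f\big(X_0\in\mA_f,\ d_\infty(X,\hat X)>\lambda M^{-s/d}\big)\le C\lambda^{-\alpha/2}.
\]
\item[(ii)] Suppose that $\|f_0\|_{C^s}<S$ and $f_0'(0)>0$. There is $c>0$ such that for all large $M$,
\[
\inf_{\hat X}\sup_{f\in\mH\cap\mN_{\eta/2}}\mathbb P_f\big(X_0\in\mA_f,\ d_\infty(X,\hat X)\ge cM^{-s/d}\big)\ge c .
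\]
The infimum is over all predictions that depend measurably on $X_0$ and on the complete training trajectories on $[0,T]$.
\end{enumerate}
\end{theorem}

Part (i) uses only the data at time $0$. It assumes neither a coercivity condition nor independence of the agents. Part (ii) shows that the rate is exact near every nondegenerate kernel in the interior of the H\"older ball with $f_0'(0)>0$. The dimension $d$ enters because agents that merge pass through distances too small to be seen in training. For $d<2s+1$, and so on every surface, the exponent $s/d$ exceeds the exponent $s/(2s+1)$ obtained in \cite{MMQZ} for a finite horizon.

\subsection{Emergent Patterns on General Manifolds}

With a finite range, equilibria outside $\mD$ may form flexible families, so that no Morse property can be expected there. The pattern is nevertheless predictable.

\begin{theorem}\label{thm:pattern}
Let $\mM$ be any compact or homogeneous manifold, let $R$ be smaller than its injectivity radius, and let $\mu$ be any Borel probability measure on $\mM^N$. For all $f$ in a dense $G_\delta$ subset of $\mK_0$, the pattern of every trajectory converges as $t\to\infty$, and for every $\delta>0$,
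\[
\mu\Big\{X_0:\ \sup_{t\ge0}|\pat(X_t)-\pat(\hat X_t)|>\delta\Big\}\longrightarrow0
\qquad\text{as }\hat f\to f\text{ in }\mK_0 .
\]
\end{theorem}

For these kernels, every estimator in $\mK_0$ that is consistent in $C^1$ predicts the emergent pattern consistently. This confirms the expectation of \cite{MMQZ} for generic systems \eqref{eq:model}.

\section{Examples}\label{sec:examples}

\textbf{Opinion Dynamics.} For attractive kernels on $\R^d$ or $\mathbb H^d$, neither a perturbation nor a hypothesis on the trajectory is needed. The following covers the opinion kernel used on the Poincar\'e disk in \cite{MMQZ}.

\begin{prop}\label{prop:od}
Let $\mM=\R^d$ or $\mathbb H^d$. Let $f\in\mK_0$ have a Lipschitz derivative, with $f'(0)>0$ and $f>0$ on $(0,R)$. Then $f$ is nondegenerate for all $N$, and almost every trajectory separates. The bound of Corollary \ref{cor:groups} therefore holds for almost every initial state.
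\end{prop}

\noindent\textbf{Lennard-Jones Dynamics.} After rescaling, the truncated Lennard-Jones kernel on $\mathbb S^2$ in \cite{MMQZ} is a kernel of full range. Theorem \ref{thm:traj} applies to almost all of its perturbations $f_P$. We do not decide whether the unperturbed kernel is nondegenerate.

\medskip
\noindent\textbf{An unpredictable kernel.} For $N=2$ the distance obeys $\dot r=-f(r)$. Take $f,g\in\mK_0$, both positive on $(0,R)$ except that $f(r_0)=0$ at one point. A pair starting at a distance in $(r_0,R)$ converges to distance $r_0$ under $f$. It converges to distance $0$ under $f+\varepsilon g$, for every $\varepsilon>0$. Thus genericity cannot be removed from Theorems \ref{thm:traj} and \ref{thm:pattern}.

\section{Conclusion}

For generic first-order systems of identical agents, learning the kernel is enough to predict the entire future. In constant curvature this holds for positions, under the range conditions above, at an optimal rate. On general manifolds it holds for patterns. Our constants and the exponent $\alpha$ depend on $N$ and on the kernel, and are not explicit. Theorem \ref{thm:pattern} gives no rate. The proofs use the gradient structure, so they do not cover non-reciprocal models such as predator--swarm systems.

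\appendix

\section{Preliminaries}

\subsection{Riemannian Geometry of the Model Spaces}

We realize a model space as $\{x=(x^0,x')\in\R\times\R^d:(x^0)^2+\kappa|x'|^2=1\}$, with $x^0>0$ if $\kappa\le0$. Its metric is induced by $\langle x,y\rangle=\kappa x^0y^0+x'\cdot y'$. We have $\R^{d+1}=\R x\oplus T_x\mM$, and geodesics satisfy $\ddot x=-\kappa|\dot x|^2x$. With $q_{ij}=q(r_{ij})$ and $c_{ij}=\cs(r_{ij})$,
\[
x_j=c_{ij}x_i+\sn(r_{ij})v_{ij},\qquad
q_{ij}=\tfrac12\langle x_i-x_j,x_i-x_j\rangle,\qquad c_{ij}=1-\kappa q_{ij}.
\]
The map $\bq=(q_e)_e:\mM^N\to\R^\nu$ is polynomial. Two configurations with the same image are congruent.

Define $u$ by $u(q(r))=f(r)/\sn(r)$. It is continuous on $[0,q(R)]$ and $C^1$ in the interior. We put $u'=0$ at the endpoints. On $\mD$ we have $N\,dE_f=\sum_e\omega_e\,dq_e$ and
\begin{equation}\label{eq:hess}
N\Hess E_f=H_{\omega,b}:=\sum_e\omega_e\Hess q_e+\sum_eb_e\,dq_e^2,
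\qquad\omega_e=u(q_e),\quad b_e=u'(q_e).
\end{equation}
Indeed, $u'(q)\,dq^2=(f'-f\cs/\sn)\,dr^2$ tends to zero at a collision or an antipodal pair. So $E_f$ is $C^2$ there as well. For such pairs $dq_e=0$, and the value of $b_e$ is irrelevant.

We will use the following \emph{diameter inequality}. Suppose that $(i,j)$ realizes the diameter of a group of agents, with $r_{ij}<\pi/2$ if $\kappa=1$. The ball of radius $r_{ij}$ about $x_j$ is convex and contains the group, so $\langle v_{ik},v_{ij}\rangle\ge0$ for all $k$ in the group. If $f\ge0$ on $[0,r_{ij}]$, the forces within the group therefore contribute at most $-2f(r_{ij})/N$ to $\dot r_{ij}$.

\subsection{Stresses}

The space of \emph{stresses} of $X$ is
\[
W(X)=\Big\{\omega\in\R^\nu:\sum_e\omega_e\,dq_e=0\text{ at }X\Big\}=(\operatorname{im}d\bq_X)^\perp .
\]
For $\omega\in\R^\nu$ define the symmetric $N\times N$ matrix $\Omega=\Omega(\omega)$ by
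\[
\Omega_{ij}=-\omega_{ij}\quad(i\ne j),\qquad\Omega_{ii}=\sum_{j\ne i}\omega_{ij}c_{ij}.
\]
Let $Z=\{\zeta\in\R^N:\sum_i\zeta_ix_i=0\}$, and let $\Pi$ be the orthogonal projection of $\R^N$ onto $Z$. After an isometry, the $x_i$ span $\R^{p+1}\times\{0\}$ for some $p\le d$. We regard $\R^N\otimes\R^{d-p}$ as the space of tangent vectors $(\xi_i)_i$ supported in the last $d-p$ coordinates. The next lemma is standard in rigidity theory.

\begin{lemma}\label{lem:stress}
\begin{enumerate}
\item[(i)] The map $\omega\mapsto\Omega(\omega)$ is a bijection from $W(X)$ onto the symmetric matrices with $\Omega=\Pi\Omega\Pi$.
\item[(ii)] $\sum_e\omega_e\Hess q_e(\xi,\xi)=\sum_{i,j}\Omega_{ij}\langle\xi_i,\xi_j\rangle$.
\item[(iii)] $\ker d\bq_X=\mT_X+Z\otimes\R^{d-p}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $\nabla_{x_i}q_{ij}=c_{ij}x_i-x_j$, the vector $\omega$ is a stress exactly when $\sum_j\Omega_{ij}x_j=0$ for all $i$, that is, when $\Omega=\Pi\Omega\Pi$. Conversely, let a symmetric matrix satisfy these equations. The component of the $i$th equation along $x_i$ in $\R x_i\oplus T_{x_i}\mM$ shows that its diagonal has the required form.

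(ii) Differentiating twice along geodesics gives $\Hess q_{ij}(\xi,\xi)=c_{ij}(|\xi_i|^2+|\xi_j|^2)-2\langle\xi_i,\xi_j\rangle$. Now sum over pairs.

(iii) The inclusion $\supset$ is clear from $dq_{ij}(\xi)=\langle x_i-x_j,\xi_i-\xi_j\rangle$. Let $\xi\in\ker d\bq_X$, and split it as $\xi^\parallel+\xi^\perp$ with $\xi^\perp\in\R^N\otimes\R^{d-p}$. If $\kappa\ne0$, then $\langle\xi_i^\parallel,x_j\rangle+\langle x_i,\xi_j^\parallel\rangle=0$ for all $i,j$. Hence $x_i\mapsto\xi^\parallel_i$ extends to a skew linear map of $\R^{p+1}$. If $\kappa=0$, the same holds on $\R^p$ for $x_i-x_1\mapsto\xi_i^\parallel-\xi_1^\parallel$. In both cases $\xi^\parallel\in\mT_X$.

It remains to see that $Z^\perp\otimes\R^{d-p}\subset\mT_X$. This space is spanned by the vectors $(\ell(x_i)n)_i$, with $\ell$ linear on $\R^{p+1}$ and $n\in\R^{d-p}$. Each is the restriction of a Killing field $x\mapsto\langle a,x\rangle n-\langle n,x\rangle a$ with $a\in\R^{p+1}$. When $\kappa=0$ we take $a^0=0$ and add a translation.
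\end{proof}

\section{Learning Theory: Proofs}

\subsection{Generic Nondegeneracy}

The main step is the existence of a canonical positive stress.

\begin{lemma}\label{lem:positive}
Let $X$ be any configuration, and let $\omega^*$ be the orthogonal projection of $\mathbf c=(c_e)_e\in\R^\nu$ onto $W(X)$. Then $\Omega(\omega^*)\succeq\Pi$. In particular $\Omega(\omega^*)$ is positive definite on $Z$.
\end{lemma}

\begin{proof}
Put $\Omega=\Omega(\omega^*)$, let $\delta\in\R^N$ be its diagonal, and let $\Delta=\diag(\delta)$. For $\omega'\in W(X)$ and $\Omega'=\Omega(\omega')$ we have
\[
2\,\omega^*\cdot\omega'=\tr\big((\Omega-\Delta)\Omega'\big),\qquad 2\,\mathbf c\cdot\omega'=\tr\Omega' .
\]
The left sides are equal. By Lemma \ref{lem:stress}(i), $\Pi(\Omega-\Delta-I)\Pi=0$, that is,
\begin{equation}\label{eq:fixed}
\Omega=\Pi+\Pi\Delta\Pi .
\end{equation}
The diagonal of \eqref{eq:fixed} reads $\delta=\delta^0+Q\delta$, where $\delta^0_i=\Pi_{ii}\ge0$ and $Q_{ij}=\Pi_{ij}^2\ge0$.

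For any $\zeta\in\R^N$, in the Frobenius norm,
\[
0\le\zeta^\top Q\zeta=\|\Pi\diag(\zeta)\Pi\|_F^2\le|\zeta|^2 .
\]
Equality on the right forces $\diag(\zeta)=\Pi\diag(\zeta)\Pi$. Then $\zeta_ix_i=0$ for all $i$, so $\zeta=0$. Thus the symmetric matrix $Q$ has norm less than $1$, and $\delta=\sum_{n\ge0}Q^n\delta^0$ has nonnegative entries. The claim follows from \eqref{eq:fixed}.
\end{proof}

\begin{lemma}\label{lem:b}
Let $\omega\in W(X)$, with $\Omega(\omega)$ invertible on $Z$. Let $\mL\subset\R^\nu$ be a subspace containing $\mathbf 1=(1,\dots,1)$. Then $\ker H_{\omega,b}=\mT_X$ for almost every $b\in\mL$.
\end{lemma}

\begin{proof}
The invariant function $\omega\cdot\bq$ is critical at $X$. So every $H_{\omega,b}$ descends to $T_X\mM^N/\mT_X$, where its determinant is a polynomial in $b$. It suffices to show that this polynomial is not identically zero on the line $b=t\mathbf 1$.

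The form $\sum_edq_e^2$ is positive semidefinite on the quotient, with null space $\ker d\bq_X/\mT_X$. By Lemma \ref{lem:stress}, $Z\otimes\R^{d-p}$ maps onto this null space, and $H_{\omega,0}$ pulls back to the nondegenerate form $\Omega|_Z\otimes I$. So $H_{\omega,0}$ is nondegenerate on the null space. If $j$ is the rank of $\sum_edq_e^2$, the coefficient of $t^j$ in $\det(H_{\omega,0}+t\sum_edq_e^2)$ is therefore nonzero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:morse}, first assertion]
We use two facts of semialgebraic geometry \cite[Chapters 6 and 7]{vdD}. A semialgebraic surjection has a semialgebraic section. The domain of a semialgebraic map can be partitioned into finitely many $C^1$ manifolds on which the map is $C^1$, compatibly with finitely many given semialgebraic subsets.

Choose a section $a\mapsto X(a)$ of $\bq:\mD\to\bq(\mD)$, and put $W_a=W(X(a))$. Let
\[
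\mL_a=\{\omega\in\R^\nu:\ \omega_e=\omega_{e'}\text{ whenever }a_e=a_{e'}\}.
\]
Partition $\bq(\mD)$ into finitely many $C^1$ manifolds $\Sigma$ such that on each of them
\begin{itemize}
\item the section is $C^1$;
\item each relation $a_e=a_{e'}$, $a_e=0$, $a_e=q(R)$ holds everywhere or nowhere;
\item $\dim(W_a\cap\mL_a)$ is constant.
\end{itemize}
Fix one $\Sigma$. On it $\mL_a=\mL$ is constant, of dimension $k\le\nu$. It contains $\Sigma$, $\mathbf 1$, and $\mathbf c=\mathbf 1-\kappa a$. The set
\[
\mathcal V=\{(a,\omega):a\in\Sigma,\ \omega\in W_a\cap\mL\}
\]
is a $C^1$ vector bundle, since its fibers are the kernels of a $C^1$ family of linear maps of constant rank.

Differentiating $\bq(X(a))=a$ gives $T_a\Sigma\subset\operatorname{im}d\bq_{X(a)}$. Since also $T_a\Sigma\subset\mL$, we obtain
\begin{equation}\label{eq:chain}
W_a\cap\mL\ \subset\ \pr_{\mL}W_a\ \subset\ \mL\cap(T_a\Sigma)^\perp ,
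\end{equation}
where $\pr$ denotes orthogonal projection. In particular $\dim\mathcal V\le k$.

By Hermite interpolation, $P\mapsto\big((P(a_e))_e,(P'(a_e))_e\big)$ maps $\mP$ onto $\mL\times\mL$ for every $a\in\Sigma$. Each function $u(a_e)$ is $C^1$ on $\Sigma$, because $a_e$ either is a constant endpoint or stays in $(0,q(R))$. Hence
\[
\mathcal J=\{(a,\omega,P)\in\mathcal V\times\mP:\ u(a_e)+P(a_e)=\omega_e\text{ for all }e\}
\]
is a $C^1$ affine bundle over $\mathcal V$, of total dimension $\dim\mathcal V+\dim\mP-k$. An equilibrium of $f_P$ with $\bq(X)=a\in\Sigma$ is congruent to $X(a)$ and gives a point of $\mathcal J$. Its Hessian is $H_{\omega,b}/N$, with $b_e=u'(a_e)+P'(a_e)$. We must show that the degenerate points of $\mathcal J$, which form a Borel set, project to a null subset of $\mP$.

If $\dim\mathcal V<k$, then all of $\mathcal J$ projects to a null set.

If $\dim\mathcal V=k$, both inclusions in \eqref{eq:chain} are equalities. So $W_a$ is invariant under the self-adjoint map $\pr_{\mL}$, and $\pr_{\mL}$ commutes with $\pr_{W_a}$. As $\mathbf c\in\mL$, it follows that
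\[
\omega^*=\pr_{W_a}\mathbf c\in W_a\cap\mL .
\]
By Lemma \ref{lem:positive}, the polynomial $\omega\mapsto\det(\Omega(\omega)|_Z)$ is not identically zero on $W_a\cap\mL$. (It equals $1$ if $Z=0$.) Thus for every $a$, almost every $\omega$ in the fiber satisfies the hypothesis of Lemma \ref{lem:b}. On the fiber of $\mathcal J$ over such a pair $(a,\omega)$, the map $P\mapsto b$ is affine and onto $\mL$. So almost every point of that fiber is nondegenerate. By Fubini's theorem the degenerate points are null in $\mathcal J$. The projection $\mathcal J\to\mP$ is a $C^1$ map between manifolds of equal dimension, and it takes null sets to null sets.
\end{proof}

The remaining assertions are proved in the next subsection.

\subsection{Trajectory Estimation Error}

Fix $\mC$ and a kernel $f_0$ whose equilibria in $\mC$ are nondegenerate. Let $X^*$ be one of them. Identify $\mT_{X^*}$ with a complement of the isotropy algebra in the Lie algebra of $G$, and use the chart
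\[
w=(z,y)\longmapsto\exp(z)\cdot\operatorname{Exp}_{X^*}(y),\qquad z\in\mT_{X^*},\quad y\in\mT_{X^*}^\perp .
\]
In this chart $E_f=\mathsf e_f(y)$ does not depend on $z$, and the metric at the origin is Euclidean. The flow $\dot w=F_f(w)$ takes the form
\begin{equation}\label{eq:chart}
\dot y=-\mathsf B(w)\nabla\mathsf e_f(y),\qquad\dot z=\mathsf A(w)\dot y .
\end{equation}
The matrices $\mathsf A,\mathsf B$ are smooth and depend only on the metric. Also $\mathsf B$ is symmetric, $\mathsf B(0)=I$ and $\mathsf A(0)=0$.

The matrix $H=\nabla^2\mathsf e_{f_0}(0)$ is invertible. Choose $\sigma>0$ so that its eigenvalues have modulus at least $4\sigma$. Fix a coordinate ball $\mB\subset\mD$ about the origin such that, for small $\eta$, all $f\in\mN_\eta$ and all $w,w'\in\mB$,
\begin{equation}\label{eq:close}
\|\nabla^2\mathsf e_f(y')\mathsf B(w)-H\|\le\sigma,\qquad\|DF_f(w)+\diag(0,H)\|\le\sigma .
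\end{equation}
Along a trajectory in $\mB$ put $\gamma=\nabla\mathsf e_f(y)$, and let $\gamma_\pm$ be its components in the positive and negative eigenspaces of $H$. Then $|\dot\gamma+H\gamma|\le\sigma|\gamma|$, and so $\frac d{dt}(|\gamma_-|-|\gamma_+|)\ge2\sigma|\gamma|$ almost everywhere. Integration gives
\begin{equation}\label{eq:length}
\int_{t_0}^{t_1}|\dot w|\,dt\le C\big(|\gamma_+(t_0)|+|\gamma_-(t_1)|\big).
\end{equation}
The next two lemmas hold for all sufficiently small $\rho$ and $\eta$.

\begin{lemma}\label{lem:min}
Suppose that $H$ is positive definite. Let $f,\hat f\in\mN_\eta$, and let $X_0,\hat X_0$ be within $2\rho$ of $X^*$. Then both trajectories converge to local minima, and
\[
d_\infty(X,\hat X)\le C\big(\dist(X_0,\hat X_0)+\|f-\hat f\|_\infty\big).
\]
\end{lemma}

\begin{proof}
Put $\theta=\rho+\eta$ and $\varepsilon=\|f-\hat f\|_\infty$. The constants below do not depend on $\theta$. Here $\gamma_-=0$. By \eqref{eq:length} both trajectories have length at most $C\theta$, so they remain in $\{|w|\le C\theta\}\subset\mB$ and converge. The limits are local minima, since $\mathsf e_f$ and $\mathsf e_{\hat f}$ are convex there.

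Let $\Delta=\sup_t|w-\hat w|<\infty$. By \eqref{eq:chart},
\[
\tfrac d{dt}(y-\hat y)=-\mathsf B(\hat w)\big(\nabla\mathsf e_f(y)-\nabla\mathsf e_f(\hat y)\big)-\big(\mathsf B(w)-\mathsf B(\hat w)\big)\nabla\mathsf e_f(y)-\mathsf B(\hat w)\nabla\mathsf e_{f-\hat f}(\hat y).
\]
With \eqref{eq:close} this gives $\frac d{dt}|y-\hat y|\le-3\sigma|y-\hat y|+C\theta\Delta+C\varepsilon$. Therefore $|y-\hat y|\le|y_0-\hat y_0|+C\theta\Delta+C\varepsilon$ at all times.

In the direction of the orbit, integration by parts gives
\[
\big[z-\hat z\big]_0^t=\int_0^t\big(\mathsf A(w)-\mathsf A(\hat w)\big)\,d\hat y+\big[\mathsf A(w)(y-\hat y)\big]_0^t-\int_0^td\mathsf A(w)\,(y-\hat y).
\]
Each term on the right is at most $C\theta\Delta$, by the length bound and $\mathsf A(0)=0$. Hence $\Delta\le C(|w_0-\hat w_0|+\varepsilon)+C\theta\Delta$. The last term is absorbed when $\theta$ is small.
\end{proof}

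\begin{lemma}\label{lem:saddle}
Suppose that $H$ has a negative eigenvalue, and let $f\in\mN_\eta$. The points within $2\rho$ of $X^*$ whose trajectory stays within $\rho$ of $G\cdot X^*$ during $[0,t]$ form a set of volume at most $Ce^{-\sigma t}$.
\end{lemma}

\begin{proof}
Along such a trajectory $|\nabla E_f|\le C(\rho+\eta)$, so by \eqref{eq:length} it cannot leave $\mB$ before time $t$. Write $w=(w_u,w_c)$, where $w_u$ is the component in the negative eigenspace of $H$. Take two such trajectories with the same $w_c(0)$, and let $\delta w$ be their difference. By \eqref{eq:close},
\[
\tfrac d{dt}\big(|\delta w_u|^2-|\delta w_c|^2\big)\ge8\sigma|\delta w_u|^2-2\sigma|\delta w|^2\ge2\sigma\big(|\delta w_u|^2-|\delta w_c|^2\big).
\]
As $\mB$ is bounded, $|\delta w_u(0)|\le Ce^{-\sigma t}$. Now apply Fubini's theorem.
\end{proof}

By \eqref{eq:close}, the equilibria of $f_0$ in $\mB$ are the points with $y=0$. Each orbit of equilibria is thus isolated. Since $\mC/G$ is compact, $\mC$ contains finitely many of them. Fix $\sigma$ and $\rho$ that work for all these orbits, and such that their closed $\rho$-neighborhoods, called \emph{tubes}, are disjoint. Then decrease $\eta$ so that, for all $f\in\mN_\eta$,
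\begin{equation}\label{eq:outside}
|\nabla E_f|\ge c\quad\text{at all points of $\mC$ at distance at least $\rho/2$ from these orbits.}
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:morse}, remaining assertions]
Finiteness was just shown. By \eqref{eq:outside}, every equilibrium in $\mC$ of a kernel $f\in\mN_\eta$ is congruent to a point in one of the balls $\mB$. There $\nabla^2\mathsf e_f$ is invertible, so the equilibrium is nondegenerate. Nondegeneracy of all equilibria in $\mC$ is therefore an open condition on $f$. By the first assertion it is dense and prevalent. Countable intersections of prevalent sets are prevalent \cite{HSY}. Intersect over $N$ and over rational $D$, and apply Baire's theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:traj}]
Let $f\in\mN_\eta$. Let $\tau$ be the first time at which $X_t$ lies in the tube of an orbit of local minima. We claim that for some $\beta>0$,
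\begin{equation}\label{eq:tail}
\mu\{X_0\in\mA_f:\tau>t\}\le Ce^{-\sigma\beta t}.
\end{equation}
It suffices to consider large $t$. Suppose that $X_0\in\mA_f$ and $\tau>t$. Put $b_0=0$. Let $a_k$ be the first time from $b_{k-1}$ on at which the trajectory is within $\rho/2$ of one of the orbits. Let $b_k$ be the next time at which its distance from that orbit equals $\rho$. Truncate all these times at $t$. Only saddle orbits are visited.

The energy is bounded and decreases at the rate $|\nabla E_f|^2$. So \eqref{eq:outside} gives $a_k-b_{k-1}\le T_0$ for a constant $T_0$. Each completed visit dissipates energy at least $c\rho/2$, so $b_J=t$ for a constant $J$.

Enlarge $\Lambda$ in \eqref{eq:gron} so that the following two statements hold for every integer $n\ge0$. The law of $X_n$ has density at most $Ce^{\Lambda n}$. The part of each tube in its support is covered by at most $Ce^{\Lambda n}$ balls of radius $2\rho$ centered on the orbit. The first is possible because the flow is bi-Lipschitz. The second is possible because the support has diameter $O(n+1)$ and volume grows at most exponentially. Set
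\[
A=(2\Lambda+1)/\sigma,\qquad\beta=\big(2J(1+A)^J\big)^{-1}.
\]
If $b_k-a_k\le Aa_k+\beta t$ for all $k$, then $b_k\le(1+A)(b_{k-1}+T_0+\beta t)$. This gives $t=b_J\le J(1+A)^J(T_0+\beta t)$, which is false for large $t$. So the inequality fails for some $k$. With $n=\lceil a_k\rceil$, the trajectory then stays in a saddle tube from time $n$ for a duration at least $An+\beta t-A-1$. Lemma \ref{lem:saddle} and a union bound over $n$ give
\[
\mu\{X_0\in\mA_f:\tau>t\}\le C\sum_{n\ge0}e^{2\Lambda n}e^{-\sigma(An+\beta t)}\le Ce^{-\sigma\beta t},
\]
which is \eqref{eq:tail}.

Define $K_f=C_1e^{\Lambda\tau}$ with $C_1$ large. Then (i) holds with $\alpha=\sigma\beta/\Lambda$. If $K_f\|f-\hat f\|_\infty\le1$, then \eqref{eq:gron} gives the bound in (ii) up to time $\tau$. It also gives $\dist(X_\tau,\hat X_\tau)\le\rho$. Both points are then within $2\rho$ of the same local minimum of $E_{f_0}$. After an isometry, Lemma \ref{lem:min} gives the bound for all later times, and the convergence.
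\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:groups}]
By countability we may fix the groups, rational numbers $D,D'$, and an integer time after which the groups are separated. From then on a group of $n$ agents follows the $n$-agent system, with time scaled by $n/N$, and single agents do not move. The flow preserves null sets. So by \eqref{eq:tail} and Fubini's theorem, for almost every such $X_0$ each group converges to a nondegenerate local minimum.

Apply \eqref{eq:gron} up to a time at which every group is close to its limit. Then apply Lemma \ref{lem:min} to each group in isolation. When $\|f-\hat f\|_\infty$ is small, the estimated groups stay more than $R$ apart. Together they therefore form the solution of the full estimated system.
\end{proof}

\subsection{Rate of Convergence}

Let $I_0=[R/3,2R/3]$, let $I$ be $I_0$ or $[0,R]$, and let $h$ be small. We use a standard sampling inequality. If $g\in2\mH$ and every subinterval of $I$ of length $h$ contains a point where $|g|\le\delta$, then
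\begin{equation}\label{eq:sampling}
\sup_I|g|+h\sup_I|g'|\le C(\delta+h^s).
\end{equation}
To see this, choose $\lceil s\rceil$ such points, at least $h$ apart, in any subinterval of length $2\lceil s\rceil h$. Then apply Lagrange interpolation to the Taylor polynomial of $g$ of degree $\lceil s\rceil-1$.

\begin{lemma}\label{lem:sup}
Under the assumptions of Theorem \ref{thm:rate}, let $f\in\mH$, let $h$ be sufficiently small, and let $Mh^d$ be sufficiently large. With probability at least $1-Ce^{-cMh^d}$,
\[
\|\hat f_M-f\|_\infty\le Ch^s,\qquad\|\hat f_M-f\|_{C^1}\le Ch^{s-1}.
\]
\end{lemma}

\begin{proof}
The minimal loss is zero. So $g=\hat f_M-f\in2\mH$ satisfies
\begin{equation}\label{eq:zero}
\sum_{j\ge2}g(r_{1j})v_{1j}=0
\end{equation}
at each of the $M$ initial states. Restrict $x_1$ to the ball of radius $R$ concentric with $B$, and use polar coordinates about $x_1$. On the region where all $r_{1j}<R$, we have $\mu\ge c\,dx_1\prod_j\sn(r_{1j})^{d-1}dr_{1j}\,dv_{1j}$.

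We first bound $g$ on $I_0$. The set $2\mH$ has an $h^s$-net in the uniform norm with at most $e^{C/h}$ elements \cite{KT}. Let $g_0$ be an element with $\sup_{I_0}|g_0|>C_2h^s$, where $C_2$ is large. By \eqref{eq:sampling}, $|g_0|>Nh^s$ on some subinterval of $I_0$ of length $h$. When $r_{12}$ lies in this subinterval, at least one of the two directions $\pm v_{12}$ gives $|\sum_jg_0(r_{1j})v_{1j}|>Nh^s$, whatever the other agents' positions. This event therefore has probability at least $ch$. Its occurrence in one sample rules out \eqref{eq:zero} for all $g$ within $h^s$ of $g_0$. Hence $\sup_{I_0}|g|\le(C_2+1)h^s$, except with probability $e^{C/h-cMh}$. Since $Mh^2\ge Mh^d$ is large, this probability is at most $e^{-cMh^d/2}$.

Next divide $[0,R]$ into $n=\lceil2R/h\rceil$ equal cells. The event that $r_{12}$ lies in the $k$th cell and $r_{1j}\in I_0$ for all $j\ge3$ has probability at least $ch^d\min(k,n+1-k)$, because $d\ge2$. So each of these events occurs in some sample, except with probability $2\sum_{k\ge1}e^{-ckMh^d}$. For such a sample, \eqref{eq:zero} gives $|g(r_{12})|\le N(C_2+1)h^s$. Apply \eqref{eq:sampling} on $[0,R]$.
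\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
(i) We may assume that $\lambda$ is large. Choose $h$ by $h^s=\lambda^{1/2}M^{-s/d}$. Then $h^s\le\lambda^{-1/2}$ and $Mh^d=\lambda^{d/(2s)}$. Outside the exceptional event of Lemma \ref{lem:sup}, we have $\hat f_M\in\mN_\eta$ and $\|\hat f_M-f\|_\infty\le C_3h^s$. If also $K_f\le\lambda^{1/2}/C_3$, then Theorem \ref{thm:traj} applies and gives $d_\infty\le\lambda M^{-s/d}$. The two exceptional events have total probability at most $C\lambda^{-\alpha/2}$.

(ii) Let $\psi\ge0$ be smooth and supported in $(1,2)$, with $\psi(3/2)=1$. For a small constant $a>0$ put
\[
h=(a/M)^{1/d},\qquad g(r)=ah^s\psi(r/h),\qquad f_1=f_0+g .
\]
Then $f_1\in\mH\cap\mN_{\eta/2}$ for large $M$.

Under $f_0$ all agents follow the same time-dependent Lipschitz vector field on $\mM$. Hence $r_{ij}(t)\ge e^{-CT}r_{ij}(0)$ on $[0,T]$. The probability that some training pair comes within distance $2h$ is thus at most $CMh^d=Ca\le1/2$. Outside this event, $f_0$ and $f_1$ produce identical data from the same initial states.

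Choose $r_*<1$ so that $f_0>0$ on $(0,r_*]$ and $\{\diam X\le r_*\}\subset\mC$. The set $\Gamma=\{r_*/2\le\diam X\le r_*\}$ has positive $\mu$-measure. Let $X$ and $Y$ be the trajectories of $f_0$ and $f_1$ from $X_0\in\Gamma$. By the diameter inequality, their diameters decrease to zero. In particular $\Gamma\subset\mA_{f_0}\cap\mA_{f_1}$.

Let $t_*$ be the time at which $\diam Y=3h/2$. The diameter inequality for $g$ gives $|\nabla E_g(Y_{t_*})|\ge ch^s$. After $t_*$ the speed of $Y$ is at most $Ch$, and $\nabla E_g$ is $Ch^{s-1}$-Lipschitz. Work in normal coordinates at $Y_{t_*}$; we may assume that $d_\infty(X,Y)$ is small enough for $X$ to lie in this chart. For a small constant $\iota>0$,
\[
ch^s\le\Big|\int_{t_*}^{t_*+\iota}\nabla E_g(Y)\,dt\Big|
=\Big|\big[Y-X\big]_{t_*}^{t_*+\iota}+\int_{t_*}^{t_*+\iota}\big(\nabla E_{f_0}(Y)-\nabla E_{f_0}(X)\big)dt\Big|\le Cd_\infty(X,Y).
\]
So on an event of probability at least $\mu(\Gamma)/2$, the two kernels give the same data and trajectories at distance at least $cM^{-s/d}$. On this event any prediction misses one of the two trajectories by half that distance. For one of the kernels this happens with probability at least $\mu(\Gamma)/4$.
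\end{proof}

\subsection{Emergent Patterns}

\begin{lemma}\label{lem:sard}
Let $\Phi,\Psi$ be smooth functions on a manifold. Then
\[
\{(\theta,\Psi(y)):\ \theta\in\R,\ d\Phi+\theta\,d\Psi=0\text{ at }y\}
\]
is a null subset of $\R^2$.
\end{lemma}

\begin{proof}
In a chart, write $d\Phi+\theta\,d\Psi=\sum_i\beta_i(y,\theta)\,dy^i$, and let $\mathcal Z$ be the common zero set of the $\beta_i$. Exterior differentiation in $(y,\theta)$ gives $d\theta\wedge d\Psi=\sum_id\beta_i\wedge dy^i$.

We show by induction on the dimension that $(\theta,\Psi)(\mathcal Z\cap\Sigma)$ is null for every smooth submanifold $\Sigma$ of the $(y,\theta)$-space. This is clear in dimension $0$. The points of $\mathcal Z\cap\Sigma$ at which some $d(\beta_i|_\Sigma)$ is nonzero are covered by countably many hypersurfaces of $\Sigma$, and the induction hypothesis applies to these. At the other points $d\theta\wedge d\Psi$ vanishes on $T\Sigma$. They are critical points of $(\theta,\Psi)|_\Sigma$, and Sard's theorem applies.
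\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pattern}]
If $\mM$ is homogeneous and noncompact, apply separate isometries to the connected components of the graph $\{r_{ij}<R\}$, moving them near $N$ fixed, widely separated points. This brings any configuration into a fixed compact set, without changing its pattern or any $|\nabla E_f|$. So in all cases the set $Q_f$ of patterns of equilibria is compact. Moreover, if an open set $O$ contains $Q_f$, then for all $\hat f$ near $f$,
\begin{equation}\label{eq:patout}
|\nabla E_{\hat f}(X)|\ge c\quad\text{whenever }\pat(X)\notin O .
\end{equation}

\emph{Step 1: equilibrium patterns are generically totally disconnected.} Let $\mathcal O_\delta$ be the set of $f\in\mK_0$ for which $Q_f$ is covered by finitely many open sets $O_j$ of diameter less than $\delta$ with disjoint closures. It is open by \eqref{eq:patout}. We show that it is dense.

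Kernels that extend to smooth odd functions supported in $[-R,R]$ are dense in $\mK_0$, and their energies are smooth. Let $f$ be one of them. Let $\chi$ be smooth, even, strictly decreasing on $[0,R]$ and zero beyond $R$. Put
\[
\Psi_n(X)=\sum_e\chi(r_e)^n,\qquad n=1,\dots,\nu .
\]
These are functions of $\pat(X)$. By Newton's identities they determine it up to a permutation of its coordinates. Up to an additive constant, $E_f+\sum_n\theta_n\Psi_n$ is the energy of a kernel $f_\theta\in\mK_0$.

By Lemma \ref{lem:sard} and Fubini's theorem, for almost every $\theta\in\R^\nu$ each $\Psi_n$ takes a null set of values on $Q_{f_\theta}$. It is then constant on each connected subset. Such a subset is finite, hence a point. A compact totally disconnected set is a finite disjoint union of compact sets of arbitrarily small diameter, so $f_\theta\in\mathcal O_\delta$.

\emph{Step 2: moving the pattern costs energy.} Let $f\in\mathcal O_\delta$ and $O=\bigcup_jO_j$. Choose $0<\varrho<\delta$ smaller than the distance between any two of the $O_j$. Consider a path of patterns of diameter at least $3\delta$. Either it avoids $O$, or it meets some $O_j$ and crosses the shell of points at distance between $0$ and $\varrho$ from $O_j$. In both cases it has length at least $\varrho$ outside $O$. Since $\pat$ is Lipschitz, \eqref{eq:patout} gives $c_\delta>0$ with the following property. For every $\hat f$ near $f$, a piece of trajectory whose patterns have diameter at least $3\delta$ dissipates energy at least $c_\delta$.

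\emph{Step 3: little energy is dissipated at late times.} Define
\[
\bar E_t(f)=\int E_f(X_t)\,d\mu(X_0),\qquad\bar E_\infty(f)=\inf_t\bar E_t(f)=\lim_{t\to\infty}\bar E_t(f).
\]
Each $\bar E_t$ is continuous on $\mK_0$, by \eqref{eq:gron}. So $\bar E_\infty$ is finite and upper semicontinuous. By Baire's theorem its points of continuity form a dense $G_\delta$ set. Let $f$ belong to this set and to $\bigcap_n\mathcal O_{1/n}$.

The total dissipation is finite, so by Step 2 the pattern of every trajectory of $f$ converges. Fix $\delta,\epsilon>0$, and choose $t$ with $\bar E_t(f)-\bar E_\infty(f)<\epsilon c_\delta$. By continuity the same inequality holds for all $\hat f$ near $f$. By Markov's inequality and Step 2, outside a set of $\mu$-measure $2\epsilon$, neither $\pat(X)$ nor $\pat(\hat X)$ moves by more than $3\delta$ after time $t$. By \eqref{eq:gron}, they differ by at most $\delta$ up to time $t$ when $\hat f$ is close to $f$. They therefore differ by at most $7\delta$ at all times.
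\end{proof}

\subsection{Opinion Dynamics}

\begin{proof}[Proof of Proposition \ref{prop:od}]
Balls are strictly convex and the forces are attractive, so trajectories are bounded. At an equilibrium, consider in each component of the graph $\{r_{ij}<R\}$ an agent farthest from a fixed point. All its neighbors must coincide with it. So every distance at an equilibrium is $0$ or at least $R$. The only equilibria in $\mD$ are consensus states. There the Hessian is $\frac{f'(0)}N\sum_{i<j}|\xi_i-\xi_j|^2$, whose kernel is $\mT_X$. Thus $f$ is nondegenerate.

The limit set of a trajectory is a connected set of equilibria, so it determines one partition into clusters. Let $\ell(t)$ be the largest diameter of a cluster; it tends to $0$. Since $f(R)=f'(R)=0$, the other clusters act on a given one through a vector field whose local Lipschitz constant tends to $0$. The diameter inequality then gives $\dot\ell\le-\sigma\ell$ for large $t$, with $\sigma=f'(0)/N$. As $V$ is nondecreasing, the energy exceeds its limit by at most $C\ell^2$. Hence $\int_t^{t+1}|\dot X|\le C\ell(t)$, and $\dist(X_t,X_\infty)=O(e^{-\sigma t})$. The trajectory separates unless two clusters of $X_\infty$ are at distance exactly $R$.

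Fix an equilibrium $X^*$ with two such clusters, and use coordinates $(z,y)$ near it. The vector $z$ describes one representative of each cluster, and $z_1$ is the distance between the two chosen representatives minus $R$. The vector $y$ lists the offsets of the other agents from their representatives, in normal coordinates. For small $\theta$, let $\mathcal Z$ be the set of initial states whose trajectory stays within $\theta$ of $X^*$, satisfies $\dist(X_t,X_\infty)\le\theta e^{-\sigma t}$, and ends at $z_1=0$.

The forces within clusters form a $C^{1,1}$ field that vanishes on $\{y=0\}$, so its $z$-derivative is $O(|y|)$. Its linearization at $X^*$ contracts the offsets in a cluster of size $n$ at the rate $n\sigma$. Along trajectories from $\mathcal Z$, distances between clusters are at least $R-C\theta e^{-\sigma t}$, and there $|f|+|f'|\le C\theta e^{-\sigma t}$. The difference of two such trajectories therefore satisfies
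\[
\tfrac d{dt}|\delta y|\le-\sigma|\delta y|+C\theta e^{-\sigma t}|\delta z|,\qquad
|\delta\dot z|\le C|\delta y|+C\theta e^{-\sigma t}|\delta z| .
\]
If $\delta y(0)=0$, integration gives $\sup_t|\delta z(t)-\delta z(0)|\le C\theta\sup_t|\delta z(t)|$. For small $\theta$ this implies $|\delta z(\infty)-\delta z(0)|\le|\delta z(0)|/2$. Since $\delta z_1(\infty)=0$, each line parallel to the $z_1$-axis meets $\mathcal Z$ at most once. So $\mathcal Z$ is null. Every trajectory that does not separate enters one of countably many such sets at an integer time, and the flow preserves null sets.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{BFHM} M. Bongini, M. Fornasier, M. Hansen and M. Maggioni, Inferring interaction rules from observations of evolutive systems I: The variational approach, \emph{Math. Models Methods Appl. Sci.} 27 (2017).

\bibitem{BR} R. Bowen and D. Ruelle, The ergodic theory of Axiom A flows, \emph{Invent. Math.} 29 (1975).

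\bibitem{Chen} X. Chen, A remark on formation control with triangulated Laman graphs: Genericity of equivariant Morse functions, arXiv:1503.06506.

\bibitem{Con} R. Connelly, Rigidity and energy, \emph{Invent. Math.} 66 (1982).

\bibitem{vdD} L. van den Dries, \emph{Tame Topology and O-minimal Structures}, Cambridge University Press, 1998.

\bibitem{HMZ} B. Hao, M. Maggioni and M. Zhong, Learning interaction kernels from collective steady states, arXiv:2609.12004.

\bibitem{HA} U. Helmke and B. D. O. Anderson, Equivariant Morse theory and formation control, \emph{Proc. Allerton Conference}, 2013.

\bibitem{HSY} B. R. Hunt, T. Sauer and J. A. Yorke, Prevalence: a translation-invariant ``almost every'' on infinite-dimensional spaces, \emph{Bull. Amer. Math. Soc.} 27 (1992).

\bibitem{KT} A. N. Kolmogorov and V. M. Tikhomirov, $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces, \emph{Uspekhi Mat. Nauk} 14 (1959).

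\bibitem{LSJR} J. D. Lee, M. Simchowitz, M. I. Jordan and B. Recht, Gradient descent only converges to minimizers, \emph{Proc. COLT}, 2016.

\bibitem{LL} Z. Li and F. Lu, On the coercivity condition in the learning of interacting particle systems, arXiv:2011.10480.

\bibitem{LMT} F. Lu, M. Maggioni and S. Tang, Learning interaction kernels in heterogeneous systems of agents from multiple trajectories, \emph{J. Mach. Learn. Res.} 22 (2021).

\bibitem{LZTM} F. Lu, M. Zhong, S. Tang and M. Maggioni, Nonparametric inference of interaction laws in systems of agents from trajectory data, \emph{Proc. Natl. Acad. Sci. USA} 116 (2019).

\bibitem{MMQZ} M. Maggioni, J. Miller, H. Qiu and M. Zhong, Learning interaction kernels for agent systems on Riemannian manifolds, arXiv:2102.00327.

\bibitem{ZMM} M. Maggioni, J. Miller and M. Zhong, Data-driven discovery of emergent behaviors in collective dynamics, arXiv:1912.11123.

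\bibitem{SH} A. M. Stuart and A. R. Humphries, \emph{Dynamical Systems and Numerical Analysis}, Cambridge University Press, 1996.

\bibitem{TTZ} S. Tang, M. Tuerkoen and H. Zhou, On the identifiability of nonlocal interaction kernels in first-order systems of interacting particles on Riemannian manifolds, arXiv:2305.12340.

\bibitem{WSL} X. Wang, I. Seroussi and F. Lu, Optimal minimax rate of learning nonlocal interaction kernels, arXiv:2311.16852.

\end{thebibliography}
\end{document}
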